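\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[4]

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Sharp ranges in the MDP for plug-in estimators]
{Sharp ranges in the moderate deviation principle for plug-in estimators of diversity indices on countable alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask at which scales the plug-in estimator of a diversity index $\sum_i g(p_i)$ obeys the moderate deviation principle. When the distribution varies with the sample size, Yu and Miao proved the principle for $g'$ H\"older continuous with exponent $\beta>1/2$ and left $\beta\le1/2$ open. We treat every $\beta\in(0,1]$, on a larger range of scales that cannot be enlarged in general. For a fixed distribution we allow $g'$ to be unbounded and give a necessary and sufficient condition on the scale. It applies to Shannon entropy, Tsallis entropy, R\'enyi entropy and Hill numbers whenever the asymptotic variance is finite.
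\end{abstract}

\maketitle

\section{Introduction}

Species in a habitat, cell types in a tissue and words in a text are categorical data, and their variability has to be described through the probabilities $p_i$ of the categories alone. Most of the diversity indices used for this purpose are sums $\sum_i g(p_i)$, or monotone functions of such sums; see Patil and Taillie \cite{PT}. The choice $g(x)=-x\log x$ gives Shannon entropy, and $g(x)=x^\alpha$ leads to Simpson's index, Tsallis entropy, R\'enyi entropy and Hill numbers. The number of categories is often unknown or very large, so it is natural to work on a countable alphabet.

The plug-in estimator replaces each $p_i$ by its sample frequency. Paninski \cite{P} and Zhang and Zhang \cite{ZZ} proved central limit theorems for it in the case of Shannon entropy. Grabchak and Zhang \cite{GZ} did so for indices whose derivative $g'$ is $\beta$-H\"older continuous, and Yu and Miao \cite{YM2} later added Berry--Esseen bounds. The work closest to ours is Yu and Miao \cite{YM}. They proved the moderate deviation principle with speed $b_n^2$ when
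\begin{equation}\label{old}
\tfrac12<\beta\le1,\qquad b_n\to\infty,\qquad b_n=o\big(\sqrt n\,\sigma_n^{1/(2\beta-1)}\big),
\end{equation}
where $\sigma_n^2$ is the variance defined in \eqref{sigma}, and they left the case $\beta\le1/2$ open \cite[Remark 2.3]{YM}. For power sums their theorems require $\alpha>3/2$. Miao and Yu \cite{MY} gave sufficient conditions for Shannon entropy on growing finite alphabets. Mirakhmedov \cite{Mi} obtained Cram\'er-type expansions for sums of functions of finitely many multinomial counts, when all cell probabilities tend to zero. A fixed finite alphabet is covered by the delta method of Gao and Zhao \cite{GaZ}. For sums of independent identically distributed variables, the admissible scales were characterized by Ledoux \cite{L} and by Eichelsbacher and L\"owe \cite{EL}.

This paper has two main results. Theorem \ref{thmA} covers all $\beta\in(0,1]$ and all distributions depending on $n$. Its simplest consequence replaces the exponent $1/(2\beta-1)$ in \eqref{old} by the optimal exponent $1/\beta$, subject only to a necessary condition on the bias. On large alphabets it gives a wider range still, also for $\beta=1$. Theorem \ref{thmC} concerns a fixed distribution and an unbounded derivative, and characterizes the admissible scales. For instance, let $p_k\asymp k^{-s}$ and $g(x)=x^\alpha$ with $\alpha<1$ and finite variance. Then the principle holds if and only if
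$$
n^{1/2+1/s-\alpha}=o(b_n)\qquad\text{and}\qquad b_n=o(n^{\alpha-1/2}\log n).
$$

The proofs in \cite{YM} bound the Taylor remainder by a degenerate $U$-statistic. We center the remainder, split it into monotone parts, and treat one letter at a time by negative association \cite{JP}. This last device is standard for occupancy counts; see Ben-Hamou, Boucheron and Ohannessian \cite{BBO}. Necessity is proved by planting rare letters in the sample.

The results are stated in Section 2. Section 3 contains examples in which the range of scales is found exactly, and Section 4 contains the proofs.

\section{Main results}

We identify the alphabet with $\{1,2,\dots\}$. For each $n$, let $X_{1,n},\dots,X_{n,n}$ be independent with law $\mathbf P_n=\{p_{n,i},i\ge1\}$. Let $N_{n,i}$ be the number of observations equal to $i$, and let $\hat p_{n,i}=N_{n,i}/n$. For a continuous $g:[0,1]\to\rr$ with $g(0)=0$, the index, its plug-in estimator and the bias are
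$$
\theta_n=\sum_i g(p_{n,i}),\qquad \hat\theta_n=\sum_i g(\hat p_{n,i}),\qquad B_n=\ee\hat\theta_n-\theta_n .
$$
Letters of probability zero are left out of all sums. Put
\begin{equation}\label{sigma}
\sigma_n^2=\sum_i p_{n,i}\,g'(p_{n,i})^2-\Big(\sum_i p_{n,i}\,g'(p_{n,i})\Big)^2 .
\end{equation}
We assume throughout that $\sigma_n>0$.

\begin{defn}
A \emph{scale} is a positive sequence with $b_n\to\infty$ and $\eps_n:=b_n/\sqrt n\to0$. Given a scale, random variables $U_n$ satisfy $\mathrm{MDP}(v)$ if, for every $r>0$ and both signs,
$$
\lim_{n\to\infty}\frac1{b_n^2}\log\pp(\pm U_n>r)=-\frac{r^2}{2v}.
$$
``The MDP'' means $\mathrm{MDP}(1)$. We call $U_n$ \emph{negligible} if $b_n^{-2}\log\pp(|U_n|>\delta)\to-\infty$ for every $\delta>0$.
\end{defn}

We study the two statistics
$$
Z_n=\frac{\sqrt n}{b_n\sigma_n}(\hat\theta_n-\theta_n),\qquad
Z_n^\circ=\frac{\sqrt n}{b_n\sigma_n}(\hat\theta_n-\ee\hat\theta_n).
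$$
The MDP for $Z_n$ implies $b_n^{-2}\log\pp(|Z_n|>r)\to-r^2/2$ for all $r>0$, which is the form stated in \cite{YM}. Whenever we show that the MDP fails, the proof shows that this weaker form fails too.

We begin with distributions that may depend on $n$. Write $\rho_n=\max_i p_{n,i}$.

\begin{thm}\label{thmA}
Let $\beta\in(0,1]$, and suppose that $g$ is differentiable with $|g'(x)-g'(y)|\le L|x-y|^\beta$ on $[0,1]$. Let $b_n$ be a scale such that
\begin{equation}\label{condA}
\Big(\frac{\rho_n}{n}\Big)^{\beta/2}+(\rho_n\eps_n)^\beta
+\frac{\eps_n^{1+2\beta}}{\log^{1+\beta}(e+\eps_n^2/\rho_n)}=o(\sigma_n).
\end{equation}
Then $Z_n^\circ$ satisfies the MDP, and $Z_n$ satisfies the MDP if and only if $B_n=o(\sigma_n\eps_n)$. Moreover, $|B_n|\le2Ln^{-\beta}$ for every distribution.
\end{thm}

Let $\hat\sigma_n^2$ be given by \eqref{sigma} with $\hat p_{n,i}$ in place of $p_{n,i}$.

\begin{cor}\label{corA}
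Let $g$ be as in Theorem \ref{thmA}. If $b_n\to\infty$ and $b_n=o(\sqrt n\,\sigma_n^{1/\beta})$, then $Z_n^\circ$ satisfies the MDP. If also $n^{1/2-\beta}=o(b_n\sigma_n)$, then so does $Z_n$. Both conclusions remain true when the statistics are normalized by $\hat\sigma_n$ instead of $\sigma_n$.
\end{cor}

\begin{rem}
Since $\sigma_n$ is bounded, \eqref{old} implies $b_n=o(\sqrt n\,\sigma_n^{1/\beta})$. It also implies $n^{1/2-\beta}/\sigma_n=o(b_n^{1-2\beta})$. So Corollary \ref{corA} contains Theorems 2.1--2.4 of \cite{YM}, and it removes the assumption $\liminf\sigma_n>0$ from their corollaries. Examples \ref{ex1} and \ref{ex2} give, for every $\beta$, families in which the second and the third term of \eqref{condA}, respectively, determine the exact range. We do not claim that \eqref{condA} is necessary for every sequence $\mathbf P_n$.
\end{rem}

For the rest of this section $\mathbf P_n=\mathbf P=\{p_i,i\ge1\}$ is fixed, and we write $\theta$ and $\sigma$. In this case no H\"older condition is needed.

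\begin{thm}\label{thmB}
Suppose that $g$ is Lipschitz continuous on $[0,1]$ and differentiable at each $p_i>0$. Then $Z_n^\circ$ satisfies the MDP at every scale, and $Z_n$ satisfies it if and only if $B_n=o(\eps_n)$.
\end{thm}

Next we allow an infinite slope at the origin. Let $p_1\ge p_2\ge\dots>0$, and assume:
\begin{itemize}
\item[(S)] $g$ is continuously differentiable on $(0,1]$, and is concave and increasing on some interval $[0,x_0]$. As $x\downarrow0$, $g(x)/x\to\infty$ and $g(x)=O(\sqrt x)$. Finally, $\sum_i g(p_i)^2/p_i<\infty$.
\end{itemize}
Condition (S) implies $0<\sigma<\infty$. For $g(x)=-x\log x$, and for $g(x)=x^\alpha$ with $0<\alpha<1$, it is equivalent to $\sum_i p_ig'(p_i)^2<\infty$. In the second case this forces $\alpha>1/2$.

Put
$$
G(x)=g(x\wedge x_0),\qquad h(x)=G(x)/x,\qquad \Gamma(w)=G(h^{-1}(w)).
$$
The function $G$ is concave and is not linear near $0$, so $h$ is a decreasing bijection of $(0,\infty)$, and $\Gamma$ is nonincreasing. For large $w$,
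$$
\Gamma(w)=w^{-\alpha/(1-\alpha)}\ \text{ if } g(x)=x^\alpha,\qquad
\Gamma(w)=we^{-w}\ \text{ if } g(x)=-x\log x .
$$
Define
$$
\tau_k=\sum_{i\ge k}p_i,\qquad m_n=\#\{k:\eps_nh(p_k)\le1\},\qquad c_{n,k}=\log\frac{\eps_n^2}{\tau_k}.
$$
We call the letters $k>m_n$ \emph{rare}. Since $m_n\to\infty$, we have $\kappa_n:=\sum_{k>m_n}p_kh(p_k)^2\to0$, and
\begin{equation}\label{kappa}
\tau_{m_n+1}\le\kappa_n\eps_n^2,\qquad \inf_{k>m_n}c_{n,k}\ge\log(1/\kappa_n)\to\infty .
\end{equation}
For $\lambda>0$ and large $n$, let
\begin{equation}\label{D}
D_n(\lambda)=\frac1{\eps_n}\sum_{k>m_n}\Gamma\Big(\frac{c_{n,k}}{\lambda\eps_n}\Big)\,
I_{\{c_{n,k}\le\lambda\eps_nh(1/n)\}} .
\end{equation}

\begin{thm}\label{thmC}
Assume {\rm(S)}, and let $b_n$ be any scale. Then $Z_n^\circ$ satisfies the MDP if and only if
\begin{equation}\label{condC}
\lim_{n\to\infty}D_n(\lambda)=0\quad\text{for every }\lambda>0 .
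\end{equation}
Furthermore, $Z_n$ satisfies the MDP if and only if \eqref{condC} holds and $B_n=o(\eps_n)$.
\end{thm}

\begin{cor}\label{corC}
Let $\mathbf P$ have infinite support, and suppose that $\sigma<\infty$.
\begin{enumerate}
\item[(i)] Let $g(x)=x^\alpha$ with $1/2<\alpha<1$. Then $Z_n^\circ$ satisfies the MDP whenever $b_n=O(n^{\alpha-1/2})$. Each of $Z_n^\circ$ and $Z_n$ satisfies it at every scale if and only if
$$
\sum_k\big(\log(1/p_k)\big)^{-\alpha/(1-\alpha)}<\infty .
$$
\item[(ii)] Let $g(x)=-x\log x$. Then $Z_n^\circ$ satisfies the MDP whenever $b_n=O(\sqrt n/\log n)$. It does so at every scale if and only if $\sum_kp_k^t<\infty$ for some $t<1$.
\end{enumerate}
\end{cor}

\begin{rem}\label{remR}
Tsallis entropy, R\'enyi entropy and the Hill number of order $\alpha\ne1$ have the form $\Phi(\theta)$, where $\theta=\sum_i p_i^\alpha$ and $\Phi$ is smooth on $(0,\infty)$ with nonvanishing derivative. The statistic $(\Phi(\hat\theta_n)-\Phi(\theta))/(\Phi'(\theta)\sigma\eps_n)$ exceeds $r$ exactly when $Z_n$ exceeds a deterministic level $r+o(1)$, and likewise for the lower tail. Hence it satisfies the MDP at the same scales as $Z_n$.
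\end{rem}

\section{Some examples}

The first two examples concern the sharpness of Theorem \ref{thmA}. In both, $\beta\in(0,1]$ is arbitrary and $\alpha=1+\beta$.

\begin{exa}\label{ex1}
Let $g(x)=|x-\frac12|^\alpha-2^{-\alpha}$ and $\mathbf P_n=(\frac12+\delta_n,\frac12-\delta_n)$, where $0<\delta_n\le\frac14$. Then $\sigma_n\asymp\delta_n^\beta$. We claim that each of $Z_n$ and $Z_n^\circ$ satisfies the MDP if and only if $b_n=o(\sqrt n\,\sigma_n^{1/\beta})$, that is, $\eps_n=o(\delta_n)$.

With $\Delta=\hat p_{n,1}-p_{n,1}$ we have $|B_n|\le C\ee|\Delta|^\alpha=o(\eps_n^\alpha)$, so sufficiency follows from Theorem \ref{thmA}. Suppose that $\eps_n\ge c\delta_n$ along a subsequence, and fix $y\ge1$. On the event $\{\Delta>y\eps_n\}$,
$$
\hat\theta_n-\theta_n=2(\delta_n+\Delta)^\alpha-2\delta_n^\alpha\ge2(y\eps_n)^\alpha .
$$
For large $n$, both $Z_n$ and $Z_n^\circ$ then exceed $c'y^\alpha$, where $c'>0$ does not depend on $y$. By Lemma \ref{lem1}(a) below, this event eventually has probability at least $e^{-3y^2b_n^2}$. Since $3y^2<(c'y^\alpha)^2/2$ for large $y$, the MDP fails.
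\end{exa}

\begin{exa}\label{ex2}
Let $g(x)=x^\alpha$, and let $K=K_n\to\infty$ with $K=o(n)$. Take $K$ letters of probability $2/(3K)$, among them the letter $1$, and $K$ letters of probability $1/(3K)$. Then $\sigma_n\asymp K^{-\beta}$. We claim that $Z_n^\circ$ satisfies the MDP if and only if
\begin{equation}\label{flat}
\eps_n=o(\eps_n^*),\qquad \eps_n^*=\big(K^{-\beta}\log^{1+\beta}K\big)^{1/(1+2\beta)} .
\end{equation}
For $\beta=1$ we have $\eps_n^*=K^{-1/3}\log^{2/3}K$, whereas \eqref{old} requires $\eps_n=o(K^{-1})$.

The first two terms in \eqref{condA} are $o(K^{-\beta})$. So is the third when $\eps_n\le K^{-2/5}$. When $\eps_n>K^{-2/5}$, the logarithm in \eqref{condA} is at least $\frac15\log K$. Thus \eqref{flat} implies \eqref{condA}.

Conversely, suppose that the MDP holds and that $\eps_n\ge c\eps_n^*$ along a subsequence. Fix $r\ge1$, and put $x=(2r\sigma_n\eps_n)^{1/\alpha}$ and $m=\lceil nx\rceil$. Then $x\to0$ and $Kx\to\infty$. Let $N_i'$ be the counts among the last $n-m$ observations, and let $\theta'=\sum_i(N_i'/n)^\alpha$. We have $\theta'\le\hat\theta_n$, and convexity and exchangeability give
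$$
\ee(\hat\theta_n-\theta')\le\alpha\frac mn\,\ee\hat\theta_n=O(xK^{-\beta})=o(x^\alpha).
$$
As $Z_n^\circ\to0$ in probability, it follows that $\pp(\theta'>\ee\hat\theta_n-x^\alpha/2)\to1$. Independently of this event, the first $m$ observations all equal $1$ with probability $\rho_n^m$, and in that case $\hat\theta_n\ge\theta'+x^\alpha$. Hence, for large $n$,
$$
-\frac1{b_n^2}\log\pp(Z_n^\circ>r)\le\frac{Cx\log K}{\eps_n^2}
\le C'r^{1/\alpha}\Big(\frac{\eps_n^*}{\eps_n}\Big)^{(1+2\beta)/\alpha}\le C''r^{1/\alpha},
$$
with constants independent of $r$. This contradicts the MDP for large $r$. The effect of one overfull cell on a quadratic statistic is familiar from uniformity testing; see Gupta and Price \cite{GP}.
\end{exa}

\begin{exa}\label{ex3}
Consider a Zipf law $p_k\asymp k^{-s}$ with $s>1$. Let $g(x)=x^\alpha$ with $\alpha\in(1/2,2]\setminus\{1\}$, or let $g(x)=-x\log x$ and $\alpha=1$. The variance is finite exactly when $s(2\alpha-1)>1$, which we assume. Then $Z_n$ satisfies the MDP if and only if
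\begin{equation}\label{zipf}
n^{1/2+1/s-\alpha}=o(b_n)\qquad\text{and, when }\alpha<1,\qquad b_n=o(n^{\alpha-1/2}\log n).
\end{equation}

Summing the bounds of Lemma \ref{lem5} separately over $np_k\le1$ and $np_k>1$ gives
$$
cn^{1/s-\alpha}\le|B_n|\le C\big(n^{1/s-\alpha}+n^{-1}\log n\big).
$$
(For a finer study of the bias in the Shannon case, see Hashino and Tsukuda \cite{HT}.) So the first condition in \eqref{zipf} is equivalent to $B_n=o(\eps_n)$. For $\alpha\ge1$ the claim now follows from Theorems \ref{thmB} and \ref{thmC} and Corollary \ref{corC}(ii).

Let $\alpha<1$, $a=\alpha/(1-\alpha)$ and $v_n=\eps_nh(1/n)=b_nn^{1/2-\alpha}$. The sum \eqref{D} runs over $m_n<k\le k_n$, where $k_n\asymp(\eps_n^{-2}e^{\lambda v_n})^{1/(s-1)}$. For large $n$, each such $k$ contributes between $1/n$ and $\lambda^a\eps_n^{a-1}$ to $D_n(\lambda)$. If $v_n=o(\log n)$, then $\eps_n\le n^{\alpha-1}\log n$ eventually, and
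$$
D_n(\lambda)\le\eps_n^{\,a-1-2/(s-1)}\,n^{o(1)}\to0,
$$
because $a-1>2/(s-1)$ is equivalent to $s(2\alpha-1)>1$. Suppose instead that $v_n\ge c\log n$ along a subsequence. Then every letter with $p_k\le1/n$ is rare, so $m_n\le n$, while $k_n\ge n^2$ if $\lambda$ is large. Thus \eqref{condC} fails, and \eqref{zipf} is proved.

This example has two consequences. First, take $\beta<1/2$, $\alpha=1+\beta$ and $1<s<1/(\beta+1/2)$. Then the MDP for $Z_n$ fails at slowly growing scales. So \cite[Theorem 2.4]{YM}, which extends to $\beta=1/2$ by Corollary \ref{corA}, does not extend unchanged to any $\beta<1/2$. Second, for $\alpha<1$ the linear term of $\hat\theta_n-\theta$ is an average of variables with polynomial tails, so it violates the MDP once $b_n^2/\log n\to\infty$. The range \eqref{zipf} therefore cannot be reached by linearization.
\end{exa}

\begin{exa}
Let $g(x)=-x\log x$ and $p_k\asymp k^{-1}\log^{-s}(k+1)$ with $s>3$, so that $\sigma<\infty$ and $\tau_k\asymp\log^{1-s}(k+1)$. Then $Z_n^\circ$ satisfies the MDP if and only if
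$$
b_n=o\Big(\frac{\sqrt n\,\log\log n}{\log n}\Big).
$$
Indeed, for large $n$ a rare letter has $\log k\ge1/(2\eps_n)$, whence $c_{n,k}\ge(s-3)\log(1/\eps_n)-C$. If $\eps_n\log n=o(\log\log n)$, the sum \eqref{D} is therefore eventually empty. If $\eps_n\log n\ge c\log\log n$ along a subsequence, then $m_n\le n$, and for large $\lambda$ every $k\in(n,n^2]$ contributes at least $1/n$ to $D_n(\lambda)$.
\end{exa}

\section{Proofs of main results}

We drop the index $n$ where this causes no confusion, and write $\Delta_i=\hat p_i-p_i$. Asymptotic inequalities are meant for all large $n$. We first collect three standard tools.

\begin{lem}\label{lem1}
{\rm(a)} For each $n$, let $T_1,\dots,T_n$ be independent, identically distributed and centered, with variance $s_n^2>0$ and $|T_k|\le t_n$. If $\eps_nt_n=o(s_n)$, then $(ns_n\eps_n)^{-1}\sum_kT_k$ satisfies the MDP.

{\rm(b)} Suppose that $U_{n,m}$ satisfies $\mathrm{MDP}(v_m)$ for each large $m$, that $v_m\to v>0$, and that for every $\delta>0$,
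$$
\lim_{m\to\infty}\limsup_{n\to\infty}b_n^{-2}\log\pp(|U_n-U_{n,m}|>\delta)=-\infty .
$$
Then $U_n$ satisfies $\mathrm{MDP}(v)$. In particular, adding a negligible term preserves $\mathrm{MDP}(v)$.
\end{lem}

\begin{proof}
For $\lambda\in\rr$, Taylor's formula gives $\ee e^{\lambda\eps T_1/s_n}=1+\frac12\lambda^2\eps^2(1+O(\eps t_n/s_n))$. So (a) follows from the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}. For (b), note that $\pp(\pm U_n>r)$ lies between $\pp(\pm U_{n,m}>r+\delta)$ and $\pp(\pm U_{n,m}>r-\delta)$, up to an error of at most $\pp(|U_n-U_{n,m}|>\delta)$. Let $n\to\infty$, then $m\to\infty$, then $\delta\to0$.
\end{proof}

\begin{lem}\label{lem2}
Let $N$ be binomial with parameters $n$ and $p>0$. Put $\Delta=N/n-p$ and $H=n|\Delta|\log(1+|\Delta|/p)$. Then
\begin{gather}
\ee e^{sn\Delta}\le\exp\{np(e^s-1-s)\}\quad(s\in\rr),\label{bin1}\\
\pp(\pm\Delta\ge t)\le(1+t/p)^{-nt/2}\quad(t>0),\qquad
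\ee e^{sH}\le3^{4s}\quad(0\le s\le\tfrac14).\label{bin2}
\end{gather}
If $np\ge1$ and $0<q\le8$, then $\ee|\Delta|^q\le C(p/n)^{q/2}$.
\end{lem}

\begin{proof}
The bound \eqref{bin1} follows from $1+x\le e^x$. With $y=t/p$, Chernoff's method bounds the upper and lower tails by $\exp\{-np[(1+y)\log(1+y)-y]\}$ and $\exp\{-npy^2/2\}$. Both $(1+y)\log(1+y)-y$ and $y^2/2$ are at least $\frac y2\log(1+y)$, which gives the tail bound. Hence $\pp(H\ge x)\le2e^{-x/2}$ and $\ee e^{H/4}\le3$, and Jensen's inequality covers $s<1/4$. The moment bound follows from \eqref{bin1} with $s=\pm(np)^{-1/2}$.
\end{proof}

For a bounded random variable $f$, put $\Lambda(f)=\log\ee e^{f-\ee f}$.

\begin{lem}\label{lem3}
We have
\begin{equation}\label{Lam}
\Lambda(f)\le2\log\ee e^{|f|},\qquad
\Lambda(f)\le\ee\big(e^{|f|}-1-|f|\big)\le\ee f^2e^{|f|}.
\end{equation}
Let $f_i$ be a function of $N_i$. If these functions are all nondecreasing or all nonincreasing, and $\sum_i|f_i|$ is bounded, then $\Lambda(\sum_if_i)\le\sum_i\Lambda(f_i)$.
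\end{lem}

\begin{proof}
The first bound uses $\ee|f|\le\log\ee e^{|f|}$, and the second uses $\log x\le x-1$. Multinomial counts are negatively associated, so $\ee\prod_i\varphi_i(N_i)\le\prod_i\ee\varphi_i(N_i)$ for finitely many nonnegative functions $\varphi_i$ that are monotone in the same direction \cite{JP}. Take $\varphi_i(N_i)=e^{f_i-\ee f_i}$, and pass to infinite sums by dominated convergence.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thmA}}]
We may assume $L=1$. Let $\ell=\log(e+\eps^2/\rho)$, and let $\eta$ be the left side of \eqref{condA} divided by $\sigma$, so that $\eta\to0$. As in \cite{GZ,YM}, write
$$
\hat\theta_n-\theta_n=\frac1n\sum_{k=1}^nT_k+R,\qquad
R=\sum_i\int_{p_i}^{\hat p_i}\big(g'(y)-g'(p_i)\big)\,dy,
$$
where $T_k=g'(p_{X_k})-\ee g'(p_{X_k})$. These variables have variance $\sigma^2$, and $|T_k|\le\rho^\beta$. Since $\eps\rho^\beta\le(\eps\rho)^\beta\le\eta\sigma$, Lemma \ref{lem1}(a) applies to them. For the MDP of $Z_n^\circ$ it thus suffices to show that $(R-\ee R)/(\sigma\eps)$ is negligible.

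From $(\rho/n)^{\beta/2}\le\eta\sigma\le\eta\rho^\beta$ we get $n\rho\to\infty$. Therefore
\begin{equation}\label{nrho}
n\rho\ge1,\qquad n^{-\beta}\le(\rho/n)^{\beta/2}\le\eta\sigma .
\end{equation}

{\bf Step 1: truncation.} Fix $A\ge1$, and put
$$
d=\max\Big\{\rho,\ \frac{A\eps^2}{\ell},\ \frac1{n\eps}\Big\},\qquad
\Omega=\Big\{\max_i|\Delta_i|\le d\Big\}.
$$
With $y=\eps^2/\rho$ we have $d/\rho\ge\max\{1,y/\log(e+y)\}$. Hence $\log(1+d/\rho)\ge c_0\ell$ for an absolute constant $c_0>0$, and
$$
Q:=nd\log(1+d/\rho)\ge c_0\max\{Ab^2,\sqrt n/b\}\ge c_0n^{1/3}.
$$
We always have $\Delta_i\ge-\rho\ge-d$. Since $nd\ge4$, \eqref{bin2} gives
$$
\pp(\Delta_i>d)\le(1+d/p_i)^{-1}(1+d/\rho)^{-nd/4}\le np_ie^{-Q/4}.
$$
Summing over $i$, we obtain
\begin{equation}\label{Omega}
\pp(\Omega^c)\le ne^{-Q/4}\le e^{-Q/8}.
\end{equation}

Below, $C$ may depend on $A$, $\beta$ and the parameter $\lambda$ of Step 2, but not on $n$ or $i$. We claim that
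\begin{equation}\label{key}
\frac\eps\sigma\,x^\beta\le C\eta\big(\eps+\log(1+x/\rho)\big),\qquad0\le x\le d .
\end{equation}
For $x\le\rho$, use $x^\beta\le(\eps\rho)^\beta(1+x/(\eps\rho))$ and $x/\rho\le2\log(1+x/\rho)$. For $\rho<x\le d$, use the fact that $y^\beta/\log(1+y)\le Cz^\beta/\log(1+z)$ for $1\le y\le z$. In this case $d>\rho$, so
$$
\frac{\eps x^\beta}{\log(1+x/\rho)}\le\frac{C\eps d^\beta}{\ell}
\le C\Big(\frac{\eps^{1+2\beta}}{\ell^{1+\beta}}+n^{-\beta}\Big)\le C\eta\sigma .
$$
This proves \eqref{key}.

Writing $z_+$ and $z_-$ for the positive and negative parts of $z$, define the nondecreasing functions
$$
r_i^\pm(x)=\int_{p_i}^x\big(g'(y)-g'(p_i)\big)_\pm\,I_{\{|y-p_i|\le d\}}\,dy,
$$
and let $R^\pm=\sum_ir_i^\pm(\hat p_i)$. The difference $R-(R^+-R^-)$ vanishes on $\Omega$, and its absolute value is at most $\sum_i|\Delta_i|\le2$. By \eqref{Omega} and the bound $\sigma\eps\ge n^{-3/2}$, its expectation is $o(\sigma\eps)$.

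{\bf Step 2: a single letter.} Fix $\lambda\in\rr$ and a sign, and let $f_i=\lambda n\eps\sigma^{-1}r_i^\pm(\hat p_i)$. We show that
\begin{equation}\label{one}
\Lambda(f_i)\le C\eta\,b^2p_i\quad\text{for all }i .
\end{equation}
Let $H_i=n|\Delta_i|\log(1+|\Delta_i|/p_i)$. Considering the cases $|\Delta_i|\le\eps p_i$ and $|\Delta_i|>\eps p_i$ shows that $n\eps|\Delta_i|\le b^2p_i+2H_i$. Also $|r_i^\pm(\hat p_i)|\le|\Delta_i|(|\Delta_i|\wedge d)^\beta$. So \eqref{key} and $p_i\le\rho$ yield
\begin{equation}\label{fH}
|f_i|\le C\eta\,(b^2p_i+H_i).
\end{equation}

If $b^2p_i\ge1$, then \eqref{Lam}, \eqref{fH} and \eqref{bin2} give $\Lambda(f_i)\le C\eta(b^2p_i+1)$, and \eqref{one} follows.

If $b^2p_i<1\le np_i$, then $\ee e^{2|f_i|}\le C$ by \eqref{fH} and \eqref{bin2}. The Cauchy--Schwarz inequality and Lemma \ref{lem2} give
$$
\Lambda(f_i)\le C(\ee f_i^4)^{1/2}\le C\,\frac{n^2\eps^2}{\sigma^2}\Big(\frac{p_i}n\Big)^{1+\beta}
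\le Cb^2p_i\,\frac{(\rho/n)^\beta}{\sigma^2}\le C\eta^2b^2p_i .
$$

If $np_i<1$, let $\tilde f_i$ be $f_i$ minus its value at $N_i=0$, so that $\Lambda(\tilde f_i)=\Lambda(f_i)$. When $N_i=j\ge1$, we have $|y-p_i|\le j/n$ for $0\le y\le j/n$. Hence \eqref{nrho} and \eqref{key} give
$$
|\tilde f_i|\le|\lambda|\,j\,\frac\eps\sigma\Big(\frac jn\wedge d\Big)^\beta
\le C\eta\min\{\eps j^2,\ j\log(1+j)\}.
$$
Since $\pp(N_i=j)\le np_i/j!$ and $C\eta\le1/2$, we conclude that
$$
\Lambda(f_i)\le\ee\tilde f_i^2e^{|\tilde f_i|}
\le C\eta^2\eps^2np_i\sum_{j\ge1}\frac{j^4(1+j)^{j/2}}{j!}\le C\eta^2b^2p_i .
$$
This completes the proof of \eqref{one}.

{\bf Step 3: conclusion.} By Lemma \ref{lem3} and \eqref{one},
$$
\Lambda\big(\lambda b^2R^\pm/(\sigma\eps)\big)\le C\eta b^2=o(b^2)\quad\text{for every }\lambda\in\rr .
$$
By Markov's inequality, $(R^\pm-\ee R^\pm)/(\sigma\eps)$ is negligible. Together with Step 1 this gives, for every $\delta>0$,
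$$
\limsup_{n\to\infty}b^{-2}\log\pp(|R-\ee R|>\delta\sigma\eps)\le-c_0A/8 .
$$
Letting $A\to\infty$ proves the MDP for $Z_n^\circ$.

The difference $Z_n-Z_n^\circ=B_n/(\sigma\eps)$ is deterministic. If it tends to zero, the MDP passes to $Z_n$. If $Z_n$ satisfies the MDP, then both $Z_n$ and $Z_n^\circ$ tend to zero in probability, and so does their difference. Finally, H\"older's inequality gives the bias bound, as in \cite{GZ}:
$$
|B_n|\le\sum_i\ee|\Delta_i|^{1+\beta}\le\sum_i(\ee|\Delta_i|)^{1-\beta}(\ee\Delta_i^2)^\beta
\le\sum_i(2p_i)^{1-\beta}(p_i/n)^\beta\le2n^{-\beta}.
$$
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{corA}}]
Again let $L=1$, so that $\sigma\le1$. The hypothesis says that $\eps^\beta=o(\sigma)$, and each term on the left of \eqref{condA} is at most $\eps^\beta$. So the first two assertions follow from Theorem \ref{thmA}.

For the last one, it suffices to show that $\hat\sigma/\sigma-1$ is negligible. Let $\bar T=n^{-1}\sum_kT_k$ and $\tilde\sigma^2=n^{-1}\sum_kT_k^2-\bar T^2$. The numbers $\hat\sigma$ and $\tilde\sigma$ are the standard deviations of $i\mapsto g'(\hat p_i)$ and $i\mapsto g'(p_i)$ under the empirical law. Hence $|\hat\sigma-\tilde\sigma|\le\max_i|\Delta_i|^\beta$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma} gives $\pp(\max_i|\Delta_i|>t)\le2e^{-nt^2/2}$. Taking $t=(\delta\sigma)^{1/\beta}$ shows that $(\hat\sigma-\tilde\sigma)/\sigma$ is negligible.

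Since $0\le T_k^2\le1$, Bernstein's inequality gives
$$
\pp\Big(\Big|\frac1n\sum_kT_k^2-\sigma^2\Big|>\delta\sigma^2\Big)\le2e^{-c_\delta n\sigma^2},
$$
and $n\sigma^2/b^2\to\infty$. Also $\bar T/\sigma$ is negligible, because $\bar T/(\sigma\eps)$ satisfies the MDP. Thus $\tilde\sigma/\sigma-1$ is negligible as well.
\end{proof}

From now on $\mathbf P$ is fixed. The next lemma handles the letters that are not rare.

\begin{lem}\label{lem4}
Let $0<\sigma<\infty$, and let $m_n\to\infty$, where $m_n=\infty$ is allowed. Let $g_i:[0,1]\to\rr$ be bounded and differentiable at $p_i$, with $g_i'(p_i)=g'(p_i)$. Suppose that, for some $m_0$ and all $i>m_0$, the function $g_i$ is a difference of two nondecreasing functions $u$, each satisfying
$$
|u(x)-u(p_i)|\le h_i|x-p_i|,\qquad x\in[0,1].
$$
Suppose also that $\sum_{i>m_0}p_ih_i^2<\infty$, and that $\eps_nh_i\le1$ for $m_0<i\le m_n$ and large $n$. Then
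\begin{equation}\label{Y}
Y_n=\frac1{\eps_n}\sum_{i\le m_n}\big(g_i(\hat p_i)-\ee g_i(\hat p_i)\big)
\end{equation}
satisfies $\mathrm{MDP}(\sigma^2)$.
\end{lem}

\begin{proof}
Fix $m\ge m_0$, and let $Y_{n,m}$ be the part of \eqref{Y} with $i\le m$. For these $i$ we have $|g_i(x)-g_i(p_i)|\le C_i|x-p_i|$, so $\ee g_i(\hat p_i)-g_i(p_i)=O(n^{-1/2})=o(\eps)$. For each $A>0$, Hoeffding's inequality gives $\pp(|\Delta_i|>A\eps)\le2e^{-2A^2b^2}$. Outside this event, $g_i(\hat p_i)-g_i(p_i)=g'(p_i)\Delta_i+o(\eps)$ uniformly. Hence $Y_{n,m}-\eps^{-1}\sum_{i\le m}g'(p_i)\Delta_i$ is negligible. By Lemma \ref{lem1}, $Y_{n,m}$ satisfies $\mathrm{MDP}(v_m)$ for large $m$, where
$$
v_m=\operatorname{Var}\big(g'(p_{X_1})I_{\{X_1\le m\}}\big)\to\sigma^2 .
$$

Now let $m<i\le m_n$, let $u$ be one of the two monotone parts of $g_i$, and put $f=\lambda n\eps(u(\hat p_i)-u(p_i))$ with $\lambda\in\rr$. Then $|f|\le sn|\Delta_i|$, where $s=|\lambda|\eps h_i\le|\lambda|$. With $v=np_is^2$, \eqref{bin1} gives $\ee e^{\pm sn\Delta_i}\le e^{C_\lambda v}$. If $v\ge1$, the first bound in \eqref{Lam} gives $\Lambda(f)\le2\log2+2C_\lambda v$. If $v<1$, the second gives
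$$
\Lambda(f)\le2\,\ee\big(\cosh(sn\Delta_i)-1\big)\le2(e^{C_\lambda v}-1).
$$
In both cases $\Lambda(f)\le C_\lambda'b^2p_ih_i^2$. Lemma \ref{lem3} and Markov's inequality now give, for $\lambda,\delta>0$,
$$
\limsup_{n\to\infty}b^{-2}\log\pp(|Y_n-Y_{n,m}|>2\delta)\le-\lambda\delta+C_\lambda'\sum_{i>m}p_ih_i^2 .
$$
Let $m\to\infty$ and then $\lambda\to\infty$, and apply Lemma \ref{lem1}(b).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thmB}}]
Let $L$ be a Lipschitz constant of $g$, and write $g(x)=(g(x)+Lx)-Lx$. Apply Lemma \ref{lem4} with $g_i=g$, $h_i=2L$ and $m_n=\infty$. The assertion about $Z_n$ follows as in Step 3 of the proof of Theorem \ref{thmA}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thmC}}]
The function $G$ is concave and nondecreasing with $G(0)=0$. Hence it is subadditive, $G(tx)\ge tG(x)$ for $t\in[0,1]$, and $|G(x)-G(p)|\le h(p)|x-p|$.

Choose $m_0\ge1$ with $\tau_{m_0+1}\le x_0/2$. Let $g_i=g$ for $i\le m_0$ and $g_i=G$ for $i>m_0$. The difference $\hat\theta_n-\sum_ig_i(\hat p_i)$ is bounded by $2\|g\|_\infty/x_0$. It vanishes unless $\sum_{i>m_0}\hat p_i>x_0$, an event of probability at most $e^{-nx_0^2/2}$. Define $Y_n$ by \eqref{Y}, and let
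$$
S_n=\frac1\eps\sum_{k>m_n}G(\hat p_k)\ge0 .
$$
By Jensen's inequality, $\ee S_n\le\eps^{-1}\sum_{k>m_n}p_kh(p_k)\le\kappa_n\to0$. Consequently
\begin{equation}\label{dec}
\sigma Z_n^\circ-(Y_n+S_n)\quad\text{is negligible.}
\end{equation}
By Lemma \ref{lem4} with $h_i=h(p_i)$, $Y_n$ satisfies $\mathrm{MDP}(\sigma^2)$. In particular $Z_n^\circ\to0$ in probability at every scale, so the MDP for $Z_n$ forces $B_n=o(\eps)$. It therefore remains to prove the assertion about $Z_n^\circ$.

Write $c_k=c_{n,k}$ and $V=\sum_{k>m_n}c_kN_k$. Since $p_k/\sqrt{\tau_k}\le2(\sqrt{\tau_k}-\sqrt{\tau_{k+1}})$, the independence of the observations and \eqref{kappa} give
\begin{equation}\label{V}
\ee e^{V/2}\le\Big(1+\eps\sum_{k>m_n}\frac{p_k}{\sqrt{\tau_k}}\Big)^n\le\exp\big(2b^2\sqrt{\kappa_n}\big).
\end{equation}
For $\lambda>0$ and $k>m_n$, define $x_k$ by $\lambda\eps h(x_k)=c_k$. Then
$$
D_n(\lambda)=\frac1\eps\sum_{k>m_n}G(x_k)I_{\{x_k\ge1/n\}} .
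$$

{\bf Sufficiency.} If $\hat p_k\ge x_k$, then $G(\hat p_k)\le h(x_k)\hat p_k$. If $0<\hat p_k<x_k$, then $x_k\ge1/n$ and $G(\hat p_k)\le G(x_k)$. Summing over the rare letters, we get
$$
S_n\le D_n(\lambda)+\frac V{\lambda b^2}.
$$
Under \eqref{condC}, the bound \eqref{V} gives $\limsup_nb^{-2}\log\pp(S_n>2\delta)\le-\lambda\delta/2$ for all $\lambda,\delta>0$. So $S_n$ is negligible, and the MDP follows from \eqref{dec}.

{\bf Necessity.} Suppose that \eqref{condC} fails. Then there are $\lambda,\gamma>0$ such that $D_n(\lambda)>2\gamma$ along a subsequence, to which we restrict $n$. We show that the rare letters can add $\gamma$ to any positive deviation of $Y_n$, at a cost that does not depend on the size of that deviation.

{\bf Step 1: how many observations to plant.} By (S), the function $G(x)^2/x$ is bounded. Hence
$$
\frac{G(x_k)}\eps=\frac\lambda{c_k}\cdot\frac{G(x_k)^2}{x_k}\to0
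$$
uniformly in $k>m_n$. Either the even or the odd indices contribute more than $\gamma$ to $D_n(\lambda)$. So there is a finite set $F$ of rare letters, all of the same parity and all with $x_k\ge1/n$, such that
$$
\gamma\eps\le\sum_{k\in F}G(x_k)\le2\gamma\eps .
$$
For $k\in F$ let $j_k=\lceil nx_k\rceil\le2nx_k$, and let $M=\sum_{k\in F}j_k$. Then
\begin{equation}\label{cost}
\sum_{k\in F}j_kc_k\le2\lambda n\eps\sum_{k\in F}G(x_k)\le4\lambda\gamma b^2 .
\end{equation}
By \eqref{kappa}, $M=o(b^2)$. In particular $16M\le b^2$.

{\bf Step 2: where to plant them.} Put $t_k=j_k\tau_k/(8M)$. We construct disjoint sets $J_k$, $k\in F$, of rare letters with $\mathbf P(J_k)\ge t_k$. If $p_k\ge t_k$, take $J_k=\{k\}$.

Treat the remaining $k\in F$ in decreasing order. For each of them we choose $J_k\subset\{k+1,k+3,\dots\}$ with $t_k\le\mathbf P(J_k)\le2t_k$, as follows. The set $\{k+1,k+3,\dots\}$ does not meet $F$. Since the $p_i$ are nonincreasing and $p_k<t_k\le\tau_k/8$, its mass is at least $\tau_{k+1}/2\ge\tau_k/4$. The letters already taken from it have mass at most
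$$
\sum_{l\in F,\ l>k}2t_l\le\frac{\tau_k}4\Big(1-\frac{j_k}M\Big)=\frac{\tau_k}4-2t_k .
$$
So mass at least $2t_k$ is left, in atoms smaller than $t_k$. Add unused letters to $J_k$ until its mass first reaches $t_k$.

{\bf Step 3: the planted sample.} Independently of the sample $X=(X_1,\dots,X_n)$, choose a uniformly random ordered list of $M$ distinct positions. Split the list into consecutive blocks of lengths $j_k$, $k\in F$. Replace the observations in block $k$ by independent draws from $\mathbf P(\,\cdot\mid J_k)$. Call the result $X'$, and mark statistics of $X'$ by a prime. Let $W$ be the number of rare observations in a sample.

Suppose that a sequence $z$ has $\nu_k$ entries in $J_k$. Averaging over the lists, we find that the density of the law of $X'$ with respect to $\mathbf P^{\otimes n}$ at $z$ is
$$
\frac{(n-M)!}{n!}\prod_{k\in F}\binom{\nu_k}{j_k}\frac{j_k!}{\mathbf P(J_k)^{j_k}}
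\le2^{W(z)}\prod_{k\in F}\Big(\frac{2j_k}{nt_k}\Big)^{j_k}.
$$
Here $2j_k/(nt_k)=16M/(n\tau_k)\le e^{c_k}$. By \eqref{cost}, the density is at most $e^{C_0b^2}$ on $\{W\le2b^2\}$, where $C_0=2+4\lambda\gamma$. Moreover, $G$ is monotone and subadditive, so we always have
$$
S_n'\ge\frac1\eps\sum_{k\in F}G(j_k/n)\ge\gamma .
$$

{\bf Step 4: planting hardly changes $Y_n$.} Fix $r>0$, and let
$$
E=\{r<Y_n\le r+1\}\cap\{W\le b^2\}\cap\{\hat p_i\ge p_i/2\text{ for all }i\le m_0\}.
$$
Since $W\le V/\log(1/\kappa_n)$, \eqref{V} shows that $W/b^2$ is negligible. The third event fails with probability at most $e^{-cn}$. Hence $b^{-2}\log\pp(E)\to-r^2/(2\sigma^2)$.

Condition on a sample $X\in E$. Since $g$ is Lipschitz on $[p_{m_0}/4,1]$, planting changes $\sum_{i\le m_0}g(\hat p_i)$ by $O(M/n)$. Let $U=\sum_{m_0<i\le m_n}G(\hat p_i)$. We have $\ee U\le\sum_iG(p_i)<\infty$ and $Y_n\le r+1$, so $U\le C_r$ on $E$. Planting can only lower the counts of letters $i\le m_n$, and $\ee(N_i'\mid X)=(1-M/n)N_i$ for these letters. Using $G(tx)\ge tG(x)$, we obtain
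$$
U-U'\ge0,\qquad\ee(U-U'\mid X)\le C_rM/n .
$$
Since $M/n\le\eps^2$, Markov's inequality shows that $Y_n'\ge Y_n-\gamma/2$ with conditional probability at least $1/2$, uniformly over $X\in E$. Also $W'\le W+M\le2b^2$ on $E$. With Step 3 this gives
$$
\tfrac12\pp(E)\le\pp\big(Y_n'+S_n'>r+\tfrac\gamma2,\ W'\le2b^2\big)
\le e^{C_0b^2}\,\pp\big(Y_n+S_n>r+\tfrac\gamma2\big).
$$
If $Z_n^\circ$ satisfied the upper bound of the MDP, then \eqref{dec} would give
$$
\frac{(r+\gamma/2)^2}{2\sigma^2}\le\frac{r^2}{2\sigma^2}+C_0\quad\text{for every }r>0 .
$$
This is false for large $r$, which completes the proof.
\end{proof}

The following elementary bias bounds are used in Example \ref{ex3} and in the last proof.

\begin{lem}\label{lem5}
Let $g(x)=x^\alpha$ with $\alpha\in(1/2,2]\setminus\{1\}$, or let $g(x)=-x\log x$ and $\alpha=1$. Suppose that $\theta$ is finite, and put $e_i=|\ee g(\hat p_i)-g(p_i)|$. Then $|B_n|=\sum_ie_i$ and $e_i\le Cp_i^{\alpha-1}/n$. If $np_i\le1/2$, then $e_i\ge cp_i^\alpha$. If $np_i\le1$, then
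$$
e_i\le\begin{cases}p_i^\alpha,&\alpha<1,\\ p_i\log(2/(np_i)),&\alpha=1,\\ 2p_in^{1-\alpha},&\alpha>1.\end{cases}
$$
\end{lem}

\begin{proof}
By Jensen's inequality, the differences $\ee g(\hat p_i)-g(p_i)$ all have the same sign. With $\xi=\hat p_i/p_i$ we have $e_i=p_i^\alpha\,\ee\phi(\xi)$, where $\phi(y)=|y^\alpha-1-\alpha(y-1)|$ for $\alpha\ne1$ and $\phi(y)=y\log y-y+1$ for $\alpha=1$. The first two bounds follow from $\phi(y)\le C(y-1)^2$, $\phi(0)>0$ and $\pp(\xi=0)\ge1-np_i$. The last three follow, respectively, from $\ee\hat p_i^\alpha\ge0$, from $\ee\,\xi\log\xi\le\log\ee\xi^2$, and from $\ee N_i^\alpha\le\ee N_i^2\le2np_i$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{corC}}]
If $\eps_nh(1/n)$ is bounded, then by \eqref{kappa} the sum \eqref{D} is eventually empty. This gives the first assertion in both parts. Put $a=\alpha/(1-\alpha)>1$ in case (i).

Suppose that the series in (i) converges. Its terms are nonincreasing, so $p_k\le\exp(-ck^{1/a})$, and $\sum_kp_k^t<\infty$ for all $t>0$. Thus $\tau_k\le C\sqrt{p_k}$, and $\sum_{k\ge2}(\log(1/\tau_k))^{-a}<\infty$. For rare $k$ we have $c_{n,k}\ge1$, so
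$$
\log(1/\tau_k)=c_{n,k}+2\log(1/\eps)\le3c_{n,k}\log(1/\eps).
$$
Hence $D_n(\lambda)\le C_\lambda\eps^{a-1}\log^a(1/\eps)\to0$. For $1/2<u<\alpha$, Lemma \ref{lem5} gives $|B_n|\le Cn^{-u}\sum_kp_k^{\alpha-u}=o(\eps)$. So both statistics satisfy the MDP at every scale.

Suppose that the condition in (ii) holds. Then $p_k=O(k^{-1/t})$, so $\sum_k\tau_k^q<\infty$ for some $q>0$. For rare $k$, the number $w=c_{n,k}/(\lambda\eps)$ satisfies $w/2\ge1/(4\lambda\eps)+qc_{n,k}$. Since $we^{-w}\le e^{-w/2}$,
$$
D_n(\lambda)\le\eps^{-1-2q}e^{-1/(4\lambda\eps)}\sum_k\tau_k^q\to0 .
$$

Conversely, suppose that the condition in (i) or (ii) fails. We claim that
\begin{equation}\label{div}
\sum_{k\ge2}\Gamma\big(q\log(1/\tau_k)\big)=\infty\quad\text{for every }q>0 .
\end{equation}
In case (i) this follows from $\tau_k\ge p_k$. In case (ii), convergence would give $\sum_k\tau_k^q<\infty$. Then $\tau_k=O(k^{-1/q})$ and $p_{2k}\le\tau_k/k=O(k^{-1-1/q})$, so $\sum_kp_k^t<\infty$ for some $t<1$, contrary to assumption.

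Fix a large integer $q$, and evaluate $D_n(1)$ with $\eps_n$ replaced by $1/q$. Since $\Gamma$ is nonincreasing and $h(1/n)\to\infty$, \eqref{div} shows that this quantity tends to infinity with $n$. Choose a strictly increasing sequence $n_q\ge q^4$ such that it is at least $1$ for all $n\ge n_q$. Set $\eps_n=1/q$ for $n_q\le n<n_{q+1}$. This defines a scale at which \eqref{condC} fails, and by Theorem \ref{thmC} neither $Z_n^\circ$ nor $Z_n$ satisfies the MDP there.
\end{proof}

\end{document}
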